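\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{E}
\newcommand{\V}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\rmse}{\mathrm{rmse}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Hel}{D_{\mathrm H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Lik}{\mathcal{L}^y}

\title{A short proof of the error bounds for deep importance sampling\\ with application to \emph{a posteriori} rare events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the bias and mean square error estimates of Cui, Dolgov and Scheichl for deep importance sampling. One pointwise inequality, obtained from the inequality of arithmetic and geometric means, bounds the squared error of the ratio estimator by a multiple of its squared linearization plus a term with exponentially small mean. Taking expectations gives an explicit finite-sample bound, and Fatou's lemma gives the exact asymptotic bias and mean square error. The two Hellinger bounds on the variance of the weights reduce to a single inequality. The original statement on the ratio estimator needs a correction: its hypotheses allow the estimator to have infinite mean for every sample size. We give an example of this, and prove the statement in all other cases.
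\end{abstract}

\section{Introduction}

A posterior expectation, such as the probability that a system fails given observed data, is a ratio of two integrals. Cui, Dolgov and Scheichl \cite{CDS} estimate each integral with its own importance density, built from a composition of tensor-train (TT) transport maps \cite{CD}. Their main theoretical result is \cite[Lemma 3.9]{CDS}. It identifies the leading term of the bias of this ratio estimator, and bounds its relative mean square error by the Hellinger errors of the two densities. It rests on variance bounds for a single density \cite[Lemma 3.6]{CDS} and on a central limit theorem \cite[Lemma 3.8]{CDS}.

The difficulty is that the estimated denominator can be close to zero. The proof in \cite{CDS} uses two Taylor expansions with random intermediate points to obtain limits in distribution, and then passes to expectations of unbounded variables. That last step is not justified, and the conclusion can fail. The limits can be recovered from a general theorem of Daudel and Roueff \cite{DR} when the denominator weight has an inverse moment.

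We prove all three results from first principles. The small denominators are handled by a single pointwise inequality, Lemma~\ref{lem:key}. It needs no Taylor expansion, no concentration inequality, no truncation of the weights and no positive moment beyond the second. The variance bounds and the central limit theorem are proved under their original hypotheses. For the bias and the mean square error we assume an inverse moment of some positive order, however small. We show that in the setting of \cite[Lemma 3.9]{CDS} this assumption is necessary, so the proof covers every case in which that lemma is true.

Section~\ref{sec:background} recalls the estimators. Section~\ref{sec:analysis} contains the whole proof and a discussion of earlier work. Section~\ref{sec:rare} gives the counterexample and a modified estimator that needs no additional assumption. The Appendix shortens the remaining lemma of \cite{CDS}, which relates the Hellinger error to the TT error.

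\section{Background}\label{sec:background}

Let $\pi_0$ be a prior density on $\mathcal X\subseteq\R^d$, let $\Lik\ge0$ be a likelihood, and let $f$ be a function on $\mathcal X$. The posterior expectation of $f$ is
\[
R=Q/Z,\qquad Q=\E_{\pi_0}(f\Lik),\qquad Z=\E_{\pi_0}(\Lik).
\]
We write $\rho^*$ for the integrand under consideration: $f\pi_0$ for a prior expectation, and $f\Lik\pi_0$ or $\Lik\pi_0$ for a posterior one. As we study relative errors, its integral $\zeta^*$ is taken to be positive. For $f\geq 0$ the optimal importance density is $p^*=\rho^*/\zeta^*$.

Deep importance sampling starts from a reference density $\lambda$ and constructs maps $\mathcal Q^{(1)},\dots,\mathcal Q^{(L)}$ whose pushforwards are
\begin{equation}\label{eq:layer}
\mathcal Q^{(\ell)}_\sharp\lambda=\frac{\tilde g_\ell^{\,2}+\tau_\ell\lambda}{\zeta_\ell},\qquad \tau_\ell>0 .
\end{equation}
Here $\tilde g_\ell$ is a function in TT format and $\zeta_\ell$ is the normalizing constant. The \emph{deep importance density} $\bar p$ is the density of the pushforward of $\lambda$ under $\mathcal Q^{(1)}\circ\dots\circ\mathcal Q^{(L)}$. The maps are regarded as fixed, and \eqref{eq:layer} is all that we use about them. Relations between densities are understood up to null sets.

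For the posterior expectation, let $\bar p$ and $\bar q$ be deep importance densities for $p^*=f\Lik\pi_0/Q$ and $q^*=\Lik\pi_0/Z$. Given $X_p\sim\bar p$ and $X_q\sim\bar q$, possibly dependent, the weights are
\[
W_Q=\frac{f\Lik\pi_0}{\bar p}(X_p),\qquad W_Z=\frac{\Lik\pi_0}{\bar q}(X_q).
\]
Let $\hat Q_N$ and $\hat Z_N$ be their averages over $N$ independent copies of the pair $(W_Q,W_Z)$. The \emph{ratio estimator} is $\hat R_N=\hat Q_N/\hat Z_N$, with the value $+\infty$ if $\hat Z_N=0$. The relative mean square error and the Hellinger distance are given by
\[
\rmse(\hat R_N,R)=\frac{\E\{(\hat R_N-R)^2\}}{R^2},\qquad
\Hel(p,q)^2=\frac12\int_{\mathcal X}(\sqrt p-\sqrt q)^2\dd x .
\]

\section{Error analysis of deep importance sampling}\label{sec:analysis}

\subsection{Problem setup}

The standing hypotheses are those of \cite{CDS}. For the ratio estimator they apply to both integrands.

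\begin{assumption}\label{ass:1}
We have $f\ge0$ on $\mathcal X$.
\end{assumption}

\begin{assumption}\label{ass:2}
We have $\E_{\pi_0}\{(\rho^*/\pi_0)^2\}<\infty$.
\end{assumption}

\begin{assumption}\label{ass:3}
The function $\pi_0/\lambda$ is bounded on $\mathcal X$.
\end{assumption}

\subsection{From Hellinger distance to variance}\label{sec:variance}

The first lemma contains \cite[Lemma 3.6]{CDS}.

\begin{lemma}\label{lem:var}
Let Assumptions \ref{ass:1}--\ref{ass:3} hold, and put $w=p^*/\bar p$.
\begin{enumerate}
\item There is $c>0$ with $\bar p\ge c\pi_0$. Moreover, $\supp(p^*)\subseteq\supp(\bar p)$, $\E_{\bar p}(\rho^*/\bar p)=\zeta^*$ and $\V_{\bar p}(\rho^*/\bar p)<\infty$.
\item With $C_p=2\{\E_{p^*}(w^2)-\E_{\bar p}(w^2)\}^{1/2}$, we have
\[
\V_{\bar p}(w)\le C_p\,\Hel(p^*,\bar p).
\]
The constant $C_p$ is finite if $\E_{\pi_0}\{(\rho^*/\pi_0)^3\}<\infty$.
\item If $M=\sup w<\infty$, then $C_p\le(4+4M)\Hel(p^*,\bar p)$, and hence
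\[
\V_{\bar p}(w)\le(4+4M)\,\Hel(p^*,\bar p)^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Pushforwards are linear and preserve inequalities between measures. Applying $\mathcal Q^{(\ell)}_\sharp\lambda\ge(\tau_\ell/\zeta_\ell)\lambda$ once per layer, and then Assumption~\ref{ass:3}, gives $\bar p\ge\lambda\prod_\ell(\tau_\ell/\zeta_\ell)\ge c\pi_0$. The claims on the support and the mean follow. Both finiteness claims follow from
$\E_{\bar p}\{(\rho^*/\bar p)^k\}\le c^{1-k}\E_{\pi_0}\{(\rho^*/\pi_0)^k\}$ for $k=2,3$.

Since $\E_{\bar p}(w)=1$, we have $\E_{\bar p}\{(w+1)(w-1)^2\}=\E_{\bar p}(w^3-w^2)=C_p^2/4$. Part 2 is trivial if $C_p=\infty$. Otherwise, the bound $|w-1|\le\sqrt{2(w+1)}\,|\sqrt w-1|$ and the Cauchy--Schwarz inequality give
\[
\V_{\bar p}(w)=\E_{\bar p}\{(w-1)^2\}
\le\big[2\E_{\bar p}\{(w+1)(w-1)^2\}\;\E_{\bar p}\{(\sqrt w-1)^2\}\big]^{1/2}
=C_p\Hel(p^*,\bar p).
\]
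If $w\le M$, then $C_p$ is finite and $C_p^2\le4(M+1)\V_{\bar p}(w)\le4(M+1)C_p\Hel(p^*,\bar p)$, which proves Part 3.
\end{proof}

Thus the quadratic bound is a consequence of the linear one and is never smaller. The explicit formula for $\bar p$, and the Jacobian calculation behind it \cite[Appendix C]{CDS}, are not needed. The Cauchy--Schwarz step is a condensed form of the one in \cite{CDS}. The pointwise bound preceding it is the usual comparison between triangular discrimination and Hellinger distance \cite{Topsoe}, and Part 1 is the principle of defensive mixtures \cite{Hesterberg}.

\subsection{From the ratio to its linearization}\label{sec:key}

We normalize the weights by setting
\[
A=W_Q/Q,\qquad B=W_Z/Z,\qquad \Theta=A-B .
\]
A subscript $i$ denotes the $i$th copy, and a bar denotes the average of the first $N$ copies. By Lemma~\ref{lem:var}, $A$ and $B$ have mean one and finite variance. So $\Theta$ has mean zero and variance
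\begin{equation}\label{eq:sigma}
\sigma^2=\frac{\V(W_Q)}{Q^2}+\frac{\V(W_Z)}{Z^2}-\frac{2\cov(W_Q,W_Z)}{QZ}.
\end{equation}
When $\bar B>0$, the relative error $\Delta_N=\hat R_N/R-1$ satisfies
\begin{equation}\label{eq:identity}
\Delta_N=\bar\Theta/\bar B,\qquad\text{and so}\qquad \Delta_N-\bar\Theta=\Delta_N(1-\bar B).
\end{equation}
To compare $\Delta_N$ with its linearization $\bar\Theta$, we use the following condition.

\begin{assumption}\label{ass:4}
There is $a>0$ such that $\kappa=\E(B^{-a})<\infty$.
\end{assumption}

\begin{lemma}\label{lem:key}
Let Assumptions \ref{ass:1}--\ref{ass:3} and \ref{ass:4} hold, and put $K=2(2\kappa)^{1/a}$. For every $N\ge1+2/a$, almost surely,
\begin{equation}\label{eq:key}
\Delta_N^2\le K^2(\bar\Theta^2+r_N),\qquad\text{where}\quad
r_N=\frac1N\sum_{i=1}^N\Theta_i^2\prod_{j\ne i}\frac{B_j^{-a}}{2\kappa}.
\end{equation}
The remainder has mean $\E(r_N)=2^{1-N}\sigma^2$.
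\end{lemma}

\begin{proof}
Put $u=1/(K\bar B)$ and $s=a(N-1)\ge2$. Fix $i$, drop $B_i$ from $\bar B$, and apply the inequality of arithmetic and geometric means to the other terms. Since $N\ge2$,
\[
\bar B\ge\frac12\prod_{j\ne i}B_j^{1/(N-1)},\qquad\text{that is,}\qquad
u^s\le\prod_{j\ne i}\frac{B_j^{-a}}{2\kappa}.
\]
Together with $\bar\Theta^2\le N^{-1}\sum_i\Theta_i^2$, this gives $\bar\Theta^2u^s\le r_N$. As $u^2\le1+u^s$, we obtain $\Delta_N^2=K^2\bar\Theta^2u^2\le K^2(\bar\Theta^2+r_N)$. Each summand of $r_N$ is a product of $N$ independent factors, one with mean $\sigma^2$ and the others with mean $1/2$.
\end{proof}

The factor $K^2$ is far from the true asymptotic constant, which is one. This loss is what allows us to avoid a concentration inequality. It does not affect the limits below, where \eqref{eq:key} serves only as a majorant.

\subsection{The ratio estimator: from distributions to moments}\label{sec:ratio}

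We can now prove the main result. The constant $C_q$ is defined like $C_p$, with $(q^*,\bar q)$ in place of $(p^*,\bar p)$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:1}--\ref{ass:3} hold.
\begin{enumerate}
\item As $N\to\infty$, $\sqrt N\Delta_N$ converges in distribution to $\mathcal N(0,\sigma^2)$.
\item Under Assumption~\ref{ass:4}, we have $\rmse(\hat R_N,R)\le2K^2\sigma^2/N$ for all $N\ge1+2/a$, and
\begin{equation}\label{eq:limits}
N\,\rmse(\hat R_N,R)\to\sigma^2,\qquad
\frac{N\{\E(\hat R_N)-R\}}{R}\to\frac{\V(W_Z)}{Z^2}-\frac{\cov(W_Q,W_Z)}{QZ}.
\end{equation}
In particular, if $W_Q$ and $W_Z$ are independent, then
\begin{gather}
\frac{N|\E(\hat R_N)-R|}{R}\to\frac{\V(W_Z)}{Z^2},\label{eq:bias}\\
\rmse(\hat R_N,R)\le\{1+o(1)\}\,\frac{C_p\Hel(p^*,\bar p)+C_q\Hel(q^*,\bar q)}{N},\label{eq:hell}
\end{gather}
and $1+o(1)$ may be replaced by $2K^2$ for all $N\ge1+2/a$.
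\item If $W_Q$ and $W_Z$ are independent and Assumption~\ref{ass:4} fails, then $\E(\hat R_N)=\infty$ for every $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
The centred vector $(G_N,H_N)=\sqrt N(\bar\Theta,1-\bar B)$ has the same covariance matrix for every $N$. By the central limit theorem, it converges in distribution to a centred Gaussian vector $(G,H)$ with that covariance matrix. Since $\bar B\to1$ in probability, \eqref{eq:identity} and Slutsky's theorem give Part 1.

The finite-sample bound in Part 2 is the expectation of \eqref{eq:key}, because $2^{1-N}\le1/N$. For the limits, let $\xi_N$ be either of the variables
\[
N\Delta_N^2\qquad\text{and}\qquad N(\Delta_N-\bar\Theta)=\sqrt N\Delta_N\,H_N,
\]
and let $\xi$ be $G^2$ or $GH$, respectively. In both cases Lemma~\ref{lem:key} gives
\[
|\xi_N|\le\eta_N:=K^2(G_N^2+Nr_N)+H_N^2 .
\]
Put $\eta=K^2G^2+H^2$. Since $\E(Nr_N)\to0$, we have $\E(\eta_N)\to\E(\eta)$, and by Slutsky's theorem the non-negative variables $\eta_N\pm\xi_N$ converge in distribution to $\eta\pm\xi$. Fatou's lemma\footnote{If $Y_N\ge0$ converges in distribution to $Y$, then $\liminf\E(Y_N)\ge\E(Y)$. Indeed, $\E(Y_N)\ge\E\{\min(Y_N,t)\}\to\E\{\min(Y,t)\}$ for each $t>0$, and we let $t\to\infty$.} yields $\liminf\E(\eta_N\pm\xi_N)\ge\E(\eta\pm\xi)$ for both signs, so $\E(\xi_N)\to\E(\xi)$. This is \eqref{eq:limits}, since $\E(\bar\Theta)=0$, $\E(G^2)=\sigma^2$ and $\E(GH)=\V(B)-\cov(A,B)$. For independent weights the covariance vanishes and $\sigma^2=\V_{\bar p}(p^*/\bar p)+\V_{\bar q}(q^*/\bar q)$. Hence \eqref{eq:bias} holds, and Lemma~\ref{lem:var} gives \eqref{eq:hell}. (If $\sigma=0$, then $\Delta_N=0$ almost surely.)

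For Part 3, suppose that $\E(\hat R_N)<\infty$ for some $N$. Then $\bar B>0$ almost surely, and $\E(1/\bar B)=\E(\hat R_N)/R<\infty$ by independence. For $t>0$, Markov's inequality gives
\[
\pr(B\le t)^N\le\pr(\bar B\le t)\le t\,\E(1/\bar B).
\]
Thus $\pr(B\le t)=\mathcal O(t^{1/N})$, and $\E(B^{-a})=\int_0^\infty\pr(B<v^{-1/a})\dd v$ is finite for $0<a<1/N$.
\end{proof}

Part 1 is \cite[Lemma 3.8]{CDS}. Statements \eqref{eq:bias} and \eqref{eq:hell} give the two conclusions of \cite[Lemma 3.9]{CDS}, without the additional $\mathcal O(N^{-2})$ term that appears there. By Part 3, they hold as soon as the estimator has a finite mean for one sample size.

The closest earlier work is that of Daudel and Roueff \cite{DR}. Their Theorem 1 treats ratios of sample means, with a general power of the denominator, and implies both limits in \eqref{eq:limits} under conditions no stronger than ours. Their Lemma 1 contains the equivalence of inverse moment conditions behind Part 3. Deligiannidis, Jacob, Khribch and Wang \cite[Theorem 2.1]{DJKW} obtain the asymptotic bias of self-normalized importance sampling under an inverse moment condition. Branchini and Elvira \cite[Section S2.4]{BE} use such a condition for coupled weights: they first bound inverse powers of the denominator and then expand the squared error. We therefore claim neither the limits nor Assumption~\ref{ass:4} as new. Our contribution is the proof through \eqref{eq:key}, together with the explicit bound that it gives. The comparison with \cite{DR,DJKW} is based on their statements; we have not compared our argument with the proofs in their appendices.

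The ingredients also have precedents. Maddison et al.\ \cite[Lemma 3]{Maddison} control an inverse moment of an average by the geometric mean, whereas Creutzig, M\"uller-Gronbach and Ritter \cite[Proposition 15]{CMR} prove convergence of such moments by Hoeffding's inequality and truncation. Omitting one sample to gain independence is a standard device. The expectation of the second identity in \eqref{eq:identity} is the bias formula of Hartley and Ross \cite{HR}, and the use of Fatou's lemma with a varying majorant is known as Pratt's lemma \cite{Pratt}.

\section{Application to rare event estimation}\label{sec:rare}

This section examines the additional assumption. It is not needed for the proof of Theorem~\ref{thm:main}.

\subsection{Example: a log-normal parameter}

Since $\bar q\ge c\pi_0$ by Lemma~\ref{lem:var},
\begin{equation}\label{eq:kappa}
\E(B^{-a})=Z^a\int_{\{\bar q>0\}}\bar q^{\,1+a}(\Lik\pi_0)^{-a}\dd x
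\ge c^{1+a}Z^a\,\E_{\pi_0}\{(\Lik)^{-a}\}.
\end{equation}
If $\bar q\le C\pi_0$, the reverse inequality holds with $C$ in place of $c$. For such $\bar q$, Assumption~\ref{ass:4} holds when the likelihood is bounded away from zero. It also holds when the prior is Gaussian and $-\log\Lik$ grows at most quadratically.

Now let $d=1$ and let $\pi_0=\lambda$ be the standard normal density. Suppose that $e^X$ is observed with standard normal noise, that the datum is $y=0$, and that failure means $X\ge x_0$ for some threshold $x_0$. Then
\[
\Lik(x)=\exp(-e^{2x}/2),\qquad f=\mathbf 1_{[x_0,\infty)} .
\]
Both functions are bounded, so Assumptions \ref{ass:1}--\ref{ass:3} hold and $C_p$ and $C_q$ are finite. However, $\E_{\pi_0}\{\exp(ae^{2X}/2)\}=\infty$ for every $a>0$. By \eqref{eq:kappa} and Part 3 of Theorem~\ref{thm:main}, the ratio estimator with independent weights has infinite bias and infinite mean square error. This happens for every $N$ and every pair of deep importance densities, however small their Hellinger errors. Hence \cite[Lemma 3.9]{CDS} is false without an additional hypothesis.

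\subsection{A safeguarded estimator}

If a positive lower bound on $Z$ is known, the original hypotheses suffice for a slightly modified estimator.

\begin{lemma}\label{lem:floor}
Let Assumptions \ref{ass:1}--\ref{ass:3} hold, and let $0<z<Z$. Then the limits \eqref{eq:limits} hold with $\hat R_N$ replaced by $\tilde R_N=\hat Q_N/\max(\hat Z_N,z)$.
\end{lemma}

\begin{proof}
Put $\delta=z/Z$, $\tilde B=\max(\bar B,\delta)$ and $e_N=\tilde B-\bar B$. The relative error $\tilde\Delta_N=\tilde R_N/R-1$ satisfies
\[
\tilde\Delta_N=(\bar\Theta-e_N)/\tilde B,\qquad
\tilde\Delta_N-\bar\Theta=\tilde\Delta_N(1-\tilde B)-e_N .
\]
We have $\tilde B\ge\delta$ and $|1-\tilde B|\le|1-\bar B|$. Also $e_N\in[0,1]$ vanishes unless $\bar B<\delta$, so $e_N^2\le e_N\le(1-\bar B)^2/(1-\delta)^2$. Therefore $N\tilde\Delta_N^2$ and $N|\tilde\Delta_N-\bar\Theta|$ are at most $\eta_N=C_\delta(G_N^2+H_N^2)$, where $C_\delta$ depends only on $\delta$. Since $\tilde\Delta_N=\Delta_N$ with probability tending to one, the limits in distribution are unchanged. The Fatou argument in the proof of Theorem~\ref{thm:main} applies with this $\eta_N$.
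\end{proof}

\section{Future work}

The example shows that Hellinger accuracy does not control $\kappa$, which is sensitive to the mass that $\bar q$ places where the posterior is very small. The term $\tau_\ell\lambda$ in \eqref{eq:layer} guarantees weights of finite variance, but it can also destroy all their inverse moments. It would be useful to have a TT construction that controls both. Along a sequence of such approximations with $a$ fixed, $\kappa$, $C_p$ and $C_q$ bounded, and Hellinger errors tending to zero, Theorem~\ref{thm:main} would give a vanishing mean square error at a fixed sample size.

\appendix

\section{From TT error to Hellinger error}

For completeness we treat \cite[Lemma 3.4]{CDS}, which originates in \cite{CD}. Its bound on the normalizing constants is printed without square roots; the version below is the one derived in \cite[Appendix A]{CDS}. Completing a square shortens the proof and lowers the constant in the Hellinger bound from $2$ to $\sqrt2$.

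\begin{lemma}
Let $\|\sqrt{\rho^*}-\tilde g\|_2\le\epsilon$ and $0<\tau\le\epsilon^2$. Put $\rho=\tilde g^2+\tau\lambda$, $\zeta=\int\rho\dd x$ and $p=\rho/\zeta$. Then
\[
|\sqrt{\zeta^*}-\sqrt\zeta|\le\sqrt2\,\epsilon,\qquad
\Hel(p^*,p)\le\sqrt2\,\epsilon/\sqrt{\zeta^*}.
\]
\end{lemma}

\begin{proof}
Let $b=\int\sqrt{p^*p}\dd x=1-\Hel(p^*,p)^2\in[0,1]$. Since $\tilde g\le\sqrt\rho$,
\[
2\epsilon^2\ge\|\sqrt{\rho^*}-\tilde g\|_2^2+\tau
=\zeta^*+\zeta-2\int\sqrt{\rho^*}\,\tilde g\dd x
\ge\zeta^*+\zeta-2b\sqrt{\zeta^*\zeta}.
\]
The last expression is at least $(\sqrt{\zeta^*}-\sqrt\zeta)^2$. It also equals $(\sqrt\zeta-b\sqrt{\zeta^*})^2+(1-b^2)\zeta^*$, which is at least $(1-b)\zeta^*$.
\end{proof}

\end{document}
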